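# Tail probabilities within one standard deviation and the missing factor for sums of independent random variables bounded from above

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sums of independent centered random variables bounded from above by $1$, with total variance $\sigma^2$. For $1\le t\le\sigma$ we prove that the sum reaches $t$ with probability at most $(1+t/\sigma^2)^{-t}$. This is Hoeffding's bound with the number of summands replaced by $t$, and it is attained when $t$ is an integer not exceeding that number. We also show that, in a range of Talagrand's type, the constant $e^2/2$ in a missing-factor inequality of Fan, Grama and Liu can be replaced by $c_0=2.544\ldots$, and by nothing smaller. The same $c_0$ is the best constant in the normal bound for lower tails of independent nonnegative sums normalized by second moments.

## 1 Introduction

Let $\xi_1,\dots,\xi_n$ be independent random variables (r.v.s) with $\mathbf E\xi_i=0$. Put $S_n=\sum_{i=1}^n\xi_i$ and $\sigma^2=\sum_{i=1}^n\mathbf E\xi_i^2$, and assume $0<\sigma<\infty$. The classical bounds on $\mathbf P(S_n\ge x\sigma)$ for summands bounded from above are those of Bennett [3] and Hoeffding [9]. Refinements are due to Talagrand [19], Bentkus [4] and Pinelis [13]. For summands bounded on both sides, see also Austern and Mackey [2].

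Hoeffding's inequality states that if $\xi_i\le1$ for all $i$, then, for $0\le x\le n/\sigma$,
$$
\mathbf P(S_n\ge x\sigma)\le H_n(x,\sigma):=\left\{\Big(\frac{\sigma}{x+\sigma}\Big)^{x\sigma+\sigma^2}\Big(\frac{n}{n-x\sigma}\Big)^{n-x\sigma}\right\}^{\frac{n}{n+\sigma^2}}. \tag{1}
$$
It is attained at the end point $x\sigma=n$. For smaller $x$ a factor is missing. Let $\Phi$ be the standard normal distribution function and $\Theta(x)=(1-\Phi(x))e^{x^2/2}$. Talagrand [19] proved that if $-B\le\xi_i\le1$ with $B\ge1$, then, for an absolute constant $C$ and $0\le x\le\sigma/(CB)$,
$$
\mathbf P(S_n\ge x\sigma)\le\Big(\Theta(x)+\frac{CB}{\sigma}\Big)H_n(x,\sigma). \tag{2}
$$

Fan, Grama and Liu [6] replaced the lower bound on $\xi_i$ by a condition on moments of order higher than $2$, and obtained a two-sided expansion. They also treated the case where only $\xi_i\le1$ is assumed. Put $\varepsilon=\max\{1/\sigma,\sigma/n\}$. From the inequality of Bentkus [4] they deduced that, for $0\le x\le0.24/\varepsilon$,
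$$
\mathbf P(S_n>x\sigma)\le\frac{e^2}{2}\big(\Theta(x)+O(\varepsilon)\big)H_n(x,\sigma). \tag{3}
$$

Comparing (2) with (3) raises a question. What is the missing factor when the summands are bounded from above only, and how much of the constant $e^2/2=3.69\ldots$ is needed?

For $x\le1$ we answer this by solving the extremal problem itself. Theorem 1 shows that, for $1/\sigma\le x\le1$ and every $n$,
$$
\mathbf P(S_n\ge x\sigma)\le\Big(1+\frac x\sigma\Big)^{-x\sigma}. \tag{4}
$$
The right side is $H_m(x,\sigma)$ with $m=x\sigma$. When $m$ is an integer and $n\ge m$, equality holds for a sum in which $m$ summands must all take the value $1$ and the others vanish. We know of no earlier determination of the maximal probability for $1<x\sigma\le\sigma$ and $n>x\sigma$.

As $\varepsilon\to0$ with $x$ fixed, the bound (4) tends to $e^{-x^2}$, while $H_n(x,\sigma)$ tends to $e^{-x^2/2}$. So for $0<x\le1$ the missing factor is $e^{-x^2/2}$, which is larger than $\Theta(x)$. The largest ratio of the two is
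$$
c_0=\max_{x\ge0}\frac{e^{-x^2}}{1-\Phi(x)}=2.544\ldots,
$$
attained at $x_0=0.612\ldots$. Theorem 3 shows that $c_0$ is the best constant in (3) over a whole range $0\le x\le c_1/\varepsilon$.

Theorem 2 gives the corresponding results, with no error term, for lower tails of nonnegative summands. In that setting Pinelis and Utev [15] and Maurer [12] proved the bound $e^{-x^2/2}$. Pinelis [14] obtained normal bounds by comparing generalized moments, with constants no smaller than $e^2/2$. Upper tails of nonnegative summands with bounded means pose a different extremal problem, which goes back to Samuels [17]; for recent progress see [7, 18].

Our proofs use the conjugate measures $\mathbf P_\lambda$ for all $\lambda\ge0$ at once. We differentiate the tail probability in $\lambda$, as was done for the binomial law by Alfers and Dinges [1] and Zubkov and Serov [20], and for other special families by Harremoës [8]. The derivative is given by a formula of Russo's type [16], which we bound from below in terms of the tail probability itself.

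Section 2 states the results and Section 3 contains the auxiliary lemmas. Theorems 1–3 are proved in Sections 4–6.

We write $a^+=\max\{a,0\}$ and $a^-=(-a)^+$, and $\phi$ denotes the standard normal density. Summands may be degenerate. The constants implied by $O(\cdot)$ are absolute.

## 2 Main Results

Our main inequality is linear in the variance.

**Theorem 1.** *Assume $\xi_i\le1$ for all $i$. Then, for all $a\ge t\ge1$,*
$$
\mathbf P(S_n\ge t)\le\Big(\frac a{a+1}\Big)^t\Big(1+\frac{\sigma^2-at}{a(a+1)}\Big). \tag{5}
$$
*In particular, (4) holds for all $1/\sigma\le x\le1$. If moreover $x\sigma$ is an integer and $n\ge x\sigma$, then equality in (4) is attained.*

Inequality (4) is the case $t=x\sigma$, $a=\sigma/x$ of (5). To see that it is sharp, let $m=\lceil x\sigma\rceil\le n$. Take $m$ centered summands with the two values $x\sigma/m$ and $-\sigma/x$, and let the others be $0$. The total variance is $\sigma^2$, and
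$$
\mathbf P(S_n\ge x\sigma)=(1+x^2/m)^{-m}. \tag{6}
$$
This equals the bound (4) when $x\sigma$ is an integer. Otherwise it differs from that bound by a factor of at most $\exp\{x^2/(2\sigma^2)\}$. For $x\sigma\le1$, the same example attains Cantelli's bound $1/(1+x^2)$.

For instance, when $\sigma=10$, $x=1$ and $n\ge10$, the maximal probability is $1.1^{-10}=0.385\ldots$. Cantelli's inequality gives $0.5$ and Bennett's gives $0.616\ldots$.

The choice $a=t$ in (5) gives an inequality of Chebyshev's type, since $(1+1/t)^{t+1}\ge e$.

**Corollary 1.** *Assume $\xi_i\le1$ for all $i$. Then, for all $t\ge1$,*
$$
\mathbf P(S_n\ge t)\le\frac{\sigma^2+t}{e\,t^2}. \tag{7}
$$

Example (6) with $x=1$ and $\sigma\to\infty$ shows that $e$ cannot be increased.

For the next theorem, put $W(x)=e^{-x^2}$ for $0\le x\le1$ and $W(x)=1/(ex^2)$ for $x\ge1$.

**Theorem 2.** *Let $X_1,\dots,X_n$ be independent nonnegative r.v.s with $s^2=\sum_i\mathbf EX_i^2\in(0,\infty)$. Then, for all $x\ge0$,*
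$$
\mathbf P\Big(\sum_{i=1}^n(\mathbf EX_i-X_i)\ge xs\Big)\le\min\big\{W(x),\ c_0(1-\Phi(x))\big\}. \tag{8}
$$
*For each $0\le x\le1$, the supremum of the left side over all $n$ and all such r.v.s is $e^{-x^2}$. Hence the constant $c_0$ is best possible.*

Some restriction on $x$ is needed for the bound $e^{-x^2}$. Let $N$ be a Poisson r.v. with mean $\nu\ge5.1$, and let $x=(\nu-1)/\sqrt\nu$. Since $\log(1+\nu)+1/\nu>2$,
$$
\mathbf P(\nu-N\ge x\sqrt\nu)=(1+\nu)e^{-\nu}>e^{-x^2}.
$$
Approximating $N$ by binomial r.v.s and rescaling shows that both (4) and the bound $e^{-x^2}$ can fail for each $x\ge1.82$. We have not determined where, between $1$ and $1.82$, they cease to hold.

Our last result identifies the best constant in (3).

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ such that, if $\xi_i\le1$ for all $i$, then, for all $0\le x\le c_1/\varepsilon$,*
$$
\mathbf P(S_n\ge x\sigma)\le\big(c_0\Theta(x)+c_2\varepsilon\big)H_n(x,\sigma). \tag{9}
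$$
*The statement is false for every choice of $c_1,c_2$ if $c_0$ is replaced by a smaller number.*

The proof does not give a numerical value of $c_1$. In the remaining part of the range of (3) one has $\Theta(x)=O(\varepsilon)$, so the constant in front of $\Theta(x)$ plays no role there.

## 3 Auxiliary Results

Suppose that the $\xi_i$ are bounded from above. For $\lambda\ge0$ put
$$
\psi_i(\lambda)=\log\mathbf Ee^{\lambda\xi_i},\qquad \Psi_n=\sum_i\psi_i,\qquad d\mathbf P_\lambda=e^{\lambda S_n-\Psi_n(\lambda)}d\mathbf P .
$$
The summands remain independent under $\mathbf P_\lambda$. All three theorems rest on the following lemma.

**Lemma 1.** *Assume $\xi_i\le b_i$ for some constants $b_i$. Let $t>0$ and $V=\mathbf P(S_n\ge t)>0$. Then there are Borel functions $\chi_i:\mathbb R\to[0,1]$ such that*
$$
w(\lambda)=\sum_i\mathbf E_\lambda\big[(b_i-\xi_i)\chi_i(\xi_i)\big]
$$
*satisfies $w(0)=t$ and*
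$$
\frac1V\ge1+\int_0^\infty e^{\lambda t-\Psi_n(\lambda)}w(\lambda)\,d\lambda. \tag{10}
$$

*Proof.* Let $G(\lambda)=\mathbf P_\lambda(S_n\ge t)$. Then $G'(\lambda)=\sum_i\operatorname{Cov}_\lambda(\xi_i,\mathbf 1_{\{S_n\ge t\}})$. Let $\xi_i'$ be an independent copy of $\xi_i$, tilted in the same way, and let $D_i=\{S_n-\xi_i+\xi_i'<t\le S_n\}$. By the symmetry between $\xi_i$ and $\xi_i'$,
$$
\operatorname{Cov}_\lambda(\xi_i,\mathbf 1_{\{S_n\ge t\}})=\mathbf E_\lambda\big[(\xi_i-\xi_i')\mathbf 1_{D_i}\big]
=\mathbf E\big[(\xi_i-\xi_i')\mathbf 1_{D_i}\,e^{\lambda S_n-\Psi_n(\lambda)}e^{\lambda\xi_i'-\psi_i(\lambda)}\big].
$$
On $D_i$ we have $\xi_i>\xi_i'$ and $S_n\ge t$. Therefore
$$
G'(\lambda)\ge e^{\lambda t-\Psi_n(\lambda)}\sum_i\mathbf E_\lambda g_i(\xi_i),
\qquad
g_i(y)=\mathbf E\big[(\xi_i-y)\mathbf 1_{\{S_n-\xi_i+y<t\le S_n\}}\big],
$$
with equality at $\lambda=0$. In particular,
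$$
\sum_i\mathbf Eg_i(\xi_i)=G'(0)=\mathbf E[S_n\mathbf 1_{\{S_n\ge t\}}]\ge tV .
$$
Also $0\le g_i(y)\le(b_i-y)V$ for $y\le b_i$. Define
$$
\chi_i(y)=\frac{tV}{G'(0)}\cdot\frac{g_i(y)}{(b_i-y)V}\quad\text{for }y<b_i,
$$
and $\chi_i(y)=0$ otherwise. Then $0\le\chi_i\le1$, $w(0)=t$ and $G'(\lambda)\ge Ve^{\lambda t-\Psi_n(\lambda)}w(\lambda)$. Since $\int_0^\infty G'\le1-V$, inequality (10) follows. ∎

Put $X_i=b_i-\xi_i\ge0$. The measure
$$
\mu(dy)=\sum_i\mathbf E\big[X_i\chi_i(\xi_i)\mathbf 1_{\{X_i\in dy\}}\big]
$$
lives on $(0,\infty)$ and has mass $t$. Let $m=t^{-1}\int y\,\mu(dy)$. Since $\mathbf Ee^{-\lambda X_i}\le1$, Jensen's inequality gives
$$
w(\lambda)\ge\int e^{-\lambda y}\mu(dy)\ge te^{-m\lambda}. \tag{11}
$$

For two-point summands we need a finer estimate of $w$. It involves the function
$$
k(a,b,\lambda)=\frac{a+b}{b+ae^{(a+b)\lambda}},\qquad a,\lambda\ge0,\quad b>0 .
$$

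**Lemma 2.** *The function $k(a,b,\lambda)$ is nonincreasing in $b$, and $k(a,1,\lambda)$ is convex in $a$.*

*Proof.* We have $1/k=1+aR(a+b)$, where $R(s)=\int_0^\lambda e^{sr}dr$ is nondecreasing. This gives the first claim. For $g(a)=1+aR(a+1)$,
$$
2g'^2-gg''=2(R^2-R')+a(2RR'-R'')+a^2(2R'^2-RR'').
$$
Each bracket is nonnegative, because $R\ge\lambda$, $\lambda R/2\le R'\le\lambda R$ and $R''\le\lambda R'$. Hence $1/g$ is convex. ∎

Let $h(\lambda)=e^\lambda-1-\lambda$. For $t,\alpha>0$ and $u\ge0$ define
$$
l(\lambda)=\int_0^\lambda k(\alpha,1,r)\,dr=\log\frac{1+\alpha}{\alpha+e^{-(1+\alpha)\lambda}},
\qquad
I(t,\alpha,u)=1+\int_0^\infty e^{tl(\lambda)-uh(\lambda)}\,t\,l'(\lambda)\,d\lambda .
$$
The next proof uses the moment method behind Birnbaum's bound for Mills' ratio [5], together with a sign-change argument in the manner of Karlin and Novikoff [11].

**Lemma 3.** *There is $d\ge0$ such that, with $A=\alpha+d$,*
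$$
I(t,\alpha,u)\ge(1+1/A)^t\qquad\text{and}\qquad u\ge d(A+d/2).
$$

*Proof.* If $u=0$, take $d=0$. Let $u>0$, and let $T$ be a positive r.v. with $\mathbf P(T>\lambda)=e^{-uh(\lambda)}$. Put
$$
f(z)=(1+z)^{u-\alpha-2}e^{-uz},\qquad M_j=\int_0^\infty z^jf(z)\,dz .
$$
The substitution $z=e^\lambda-1$ gives $\mathbf Ee^{-(1+\alpha)T}=1-(1+\alpha)M_0$. By Fubini's theorem and Jensen's inequality,
$$
I(t,\alpha,u)=\mathbf E\Big(\frac{1+\alpha}{\alpha+e^{-(1+\alpha)T}}\Big)^t\ge(1-M_0)^{-t}.
$$
Define $A$ by $M_0=1/(1+A)$. The last expression is then $(1+1/A)^t$.

Integrating the identity $((1+z)f)'=-(1+\alpha+uz)f$ against $1$ and against $z$ gives
$$
1=(1+\alpha)M_0+uM_1,\qquad M_0=\alpha M_1+uM_2 .
$$
Thus $d=A-\alpha=uM_1/M_0>0$, and
$$
\frac ud=\frac{M_0}{M_1}=\alpha+d\,\frac{M_0M_2}{M_1^2}.
$$
It remains to show that $M_0M_2\ge\frac32M_1^2$.

The function $\log f$ is strictly convex as a function of $z^2$, because
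$$
\frac{f'(z)}{zf(z)}=-\frac{\alpha+2}{z(1+z)}-\frac u{1+z}
$$
is strictly increasing. Choose $g(z)=Ce^{-\gamma z^2}$ with the same moments of orders $0$ and $1$ on $(0,\infty)$ as $f$. Then $f-g$ changes sign at least twice. By the convexity just noted, it changes sign at exactly two points $z_1<z_2$, and it is negative between them. Hence $\int_0^\infty(z-z_1)(z-z_2)(f-g)\,dz\ge0$, that is,
$$
M_2\ge\int_0^\infty z^2g(z)\,dz=\frac\pi2\,\frac{M_1^2}{M_0}.
$$
Since $\pi/2>3/2$, the lemma follows. ∎

## 4 Proof of Theorem 1

Fix $t\ge1$, and put
$$
F(a)=\Big(\frac a{a+1}\Big)^t,\qquad L_a(v)=F(a)\Big(1+\frac{v-at}{a(a+1)}\Big).
$$
Inequality (5) says that $\mathbf P(S_n\ge t)\le L_a(\sigma^2)$.

**Lemma 4.** *For all $a\ge t\ge1$, $\alpha>0$ and $u\ge0$, we have $1/I(t,\alpha,u)\le L_a(t\alpha+u)$.*

*Proof.* Let $v=t\alpha+u$, and take $A$ and $d$ from Lemma 3. We must show that $F(A)\le L_a(v)$, knowing that
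$$
v\ge tA-d(t-A)+d^2/2,\qquad 0\le d\le A. \tag{12}
$$
The function $F$ is increasing. It is concave on $[t,\infty)$, since $F''(A)$ has the sign of $t-1-2A$. Moreover $L_a(tA)=F(a)+F'(a)(A-a)$.

If $A\ge t$, then $v\ge tA$, and so $F(A)\le L_a(tA)\le L_a(v)$. If $A<t$ and $v\ge t^2$, then $F(A)\le F(t)\le L_a(t^2)\le L_a(v)$.

Now let $A<t$ and $v<t^2$. By concavity, $L_t(t^2)\le L_a(t^2)$ and the slope of $L_t$ is at least that of $L_a$. Hence $L_t(v)\le L_a(v)$, and it suffices to prove
$$
F(A)\le L_t(v)=F(t)\,\frac{t+v}{t(t+1)}. \tag{13}
$$

*Case 1: $t\le2A+1$.* Put
$$
y=\frac{t-A}{A+1}\in(0,1],\qquad\beta=\frac{y^2}{2(1+y)} .
$$
By (12), $v\ge tA-(t-A)^2/2$. Consequently
$$
\frac{t+v}{t(t+1)}\ge\frac{1-\beta-\beta/t}{1+y},\qquad\text{while}\qquad\frac{F(A)}{F(t)}=\Big(1-\frac yt\Big)^t\le\frac{e^{-y}}{1+y^2/(2t)} .
$$
Jensen's inequality and the bound $e^{2y/3}\le1+y$ on $[0,1]$ give
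$$
1-(1+y)e^{-y}=\int_0^yre^{-r}dr\ge\frac{y^2}2e^{-2y/3}\ge\beta .
$$
So (13) follows from
$$
\frac{1-\beta}{1+y^2/(2t)}\le1-\beta-\frac\beta t .
$$
This inequality is equivalent to $y-y^2/2\ge y^2/(2t)$, which holds because $y\le1\le t$.

*Case 2: $t>2A+1$.* The right side of (12) now decreases in $d$ on $[0,A]$, so $v\ge\frac32A^2$. Using $\log(1+1/A)\ge1/(A+\frac12)$ and $e^{-r}\le4/(er)^2$, we get
$$
F(A)\le\frac{4(A+\frac12)^2}{e^2t^2}.
$$
Also
$$
(t+1)\log\Big(1+\frac1t\Big)-1=\int_0^1\log\Big(1+\frac rt\Big)dr\le\log\Big(1+\frac1{2t}\Big).
$$
Therefore
$$
\frac{t(t+1)F(A)}{F(t)}\le\frac4e\Big(A+\frac12\Big)^2\Big(1+\frac1{2t}\Big)\le\frac32\Big(A+\frac12\Big)\Big(A+\frac34\Big)\le\frac32A^2+2A+1\le v+t .
$$
This proves (13). ∎

*Proof of Theorem 1.* Every centered law on $\mathbb R$ is a mixture of centered laws with at most two atoms [10, Lemma 14.4]. If the law lives on $(-\infty,1]$, so do almost all of its components. Since $L_a$ is affine and $L_a(0)\ge0$, it suffices to prove (5) conditionally on the components. We may also discard summands equal to $0$.

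So assume that $\xi_i$ takes the two values $b_i\in(0,1]$ and $-a_i<0$, and that $V=\mathbf P(S_n\ge t)>0$. Then
$$
\mathbf E\xi_i^2=a_ib_i,\qquad\mathbf E_\lambda(b_i-\xi_i)=b_i-\psi_i'(\lambda)=b_i\,k(a_i,b_i,\lambda).
$$
Apply Lemma 1 and write $\chi_i$ for $\chi_i(-a_i)$. Then $\sum_i\chi_ib_i=t$. Put
$$
\alpha=\frac1t\sum_i\chi_ib_ia_i,\qquad u=\sum_i(1-\chi_i)a_ib_i,
$$
so that $t\alpha+u=\sigma^2$. By Lemma 2 and Jensen's inequality,
$$
w(\lambda)=\sum_i\chi_ib_i\,k(a_i,b_i,\lambda)\ge t\,k(\alpha,1,\lambda)=t\,l'(\lambda).
$$

Since $\mathbf Ee^{\lambda\xi_i}\ge1$ and $\xi_i\le1$, we have $\psi_i'(\lambda)\le\mathbf E\xi_i(e^{\lambda\xi_i}-1)\le a_ib_i(e^\lambda-1)$. It follows that
$$
t-\Psi_n'(\lambda)=w(\lambda)-\sum_i(1-\chi_i)\psi_i'(\lambda)\ge t\,l'(\lambda)-u\,h'(\lambda).
$$
Integration gives $\lambda t-\Psi_n(\lambda)\ge tl(\lambda)-uh(\lambda)$. By (10), $1/V\ge I(t,\alpha,u)$, and Lemma 4 yields $V\le L_a(\sigma^2)$. This proves (5). The remaining assertions were verified after the statement of the theorem. ∎

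## 5 Proof of Theorem 2

We first record some facts about $c_0$. The function $e^{-x^2}/(1-\Phi(x))$ decreases on $[1,\infty)$, because $\phi(x)/(1-\Phi(x))<x+1/x\le2x$ there. It equals $2$ at $x=0$ and exceeds $2.54$ at $x=0.6$. Hence $c_0>2.54$, and the maximum is attained at a point $x_0\in(0,1]$.

The function $x^2(1-\Phi(x))$ is log-concave and exceeds $0.15$ at $x=1$ and at $x=3/2$. Since $0.15\,c_0>1/e$, we obtain
$$
W(x)\le c_0(1-\Phi(x)),\qquad 0\le x\le3/2. \tag{14}
$$

Let
$$
\delta(y)=\frac y2-1+\int_0^1e^{-ry}dr,\qquad y\ge0 .
$$
This function is strictly convex with $\delta(0)=\delta'(0)=0$, so it is increasing. For $x>0$ and $0\le\alpha\le1/x$ put
$$
J(x,\alpha)=1+x\int_0^\infty\exp\Big\{x\theta-\frac{\theta^2}2+x\theta\,\delta(\alpha\theta)-\alpha\theta\Big\}d\theta .
$$
For $\alpha>0$ the exponent equals
$$
x\,\frac{1-e^{-\alpha\theta}}\alpha-(1-x\alpha)\frac{\theta^2}2-\alpha\theta. \tag{15}
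$$

**Lemma 5.** *(i) If $x>0$ and $0<\alpha\le1/x$, then $1/J(x,\alpha)\le W(x)$.*

*(ii) If $x\ge3/2$ and $0\le\alpha\le1/x$, then $1/J(x,\alpha)<c_0(1-\Phi(x))$.*

*Proof.* (i) Consider $I(Nx,N\alpha,N^2(1-x\alpha))$ for $N\ge1/\alpha$, and substitute $\lambda=\theta/N$. The integrand is at most $2xe^{x/\alpha}e^{-\alpha\theta}$. By (15) and dominated convergence, $I$ tends to $J(x,\alpha)$ as $N\to\infty$. Now apply Lemma 4 with $t=Nx$ and $a=N\max\{x,1/x\}$. The bound $L_a(N^2)$ tends to $W(x)$.

(ii) Put $y=\alpha\theta$. Since $x\theta\ge x^2y\ge\frac94y$,
$$
x\theta\,\delta(\alpha\theta)-\alpha\theta\ge q(y):=\frac94\Big(\frac{y^2}2-y+1-e^{-y}\Big)-y .
$$
The function $q$ is convex, with $q(1.1)>-0.7128$, $-0.027<q'(1.1)<0$ and $q'(1.2)>0$. Thus $q>-0.716$ and $e^q>0.488$.

Let $M(x)=(1-\Phi(x))/\phi(x)$. The function $xM(x)$ is increasing and less than $1$. Hence
$$
J(x,\alpha)\ge1+0.488\,\frac{x\Phi(x)}{\phi(x)}\ge0.488\Big(1+\frac x{\phi(x)}\Big),
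$$
which gives
$$
J(x,\alpha)(1-\Phi(x))\ge0.488\,\big(1-\Phi(x)+xM(x)\big).
$$
We have $1.5M(1.5)>0.7737$, $1-\Phi(1.8)>0.0359$ and $1.8M(1.8)>0.819$. So the last bracket exceeds $0.809$, both on $[1.5,1.8]$ and on $[1.8,\infty)$. Finally, $0.488\times0.809>0.394>1/c_0$. ∎

*Proof of Theorem 2.* We may assume that $s=1$, that $x>0$, and that the probability $V$ in (8) is positive. Apply Lemma 1 to $\xi_i=\mathbf EX_i-X_i$, with $b_i=\mathbf EX_i$ and $t=x$. The number $m$ in (11) satisfies $0<xm\le\sum_i\mathbf EX_i^2=1$. Moreover,
$$
\begin{aligned}
\Psi_n'(\lambda)&\le\sum_i\mathbf EX_i(1-e^{-\lambda X_i})\\
&\le\int(1-e^{-\lambda y})\,\mu(dy)+\lambda\sum_i\mathbf EX_i^2(1-\chi_i(\xi_i))\\
&\le x(1-e^{-m\lambda})+\lambda(1-xm).
\end{aligned}
$$
By (10), (11) and (15), $1/V\ge J(x,m)$. Inequality (8) now follows from Lemma 5 and (14).

For the sharpness, let the $X_i$ be Bernoulli r.v.s with mean $x^2/n$, where $0<x\le1$. Then $s=x$, and the probability in (8) is $(1-x^2/n)^n$, which tends to $e^{-x^2}$. For $x=0$, take constant $X_i$. The choice $x=x_0$ shows that $c_0$ cannot be decreased. ∎

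## 6 Proof of Theorem 3

Let $\eta$ be the centered r.v. with values $1$ and $-\sigma^2/n$, and put $K(\theta)=n\log\mathbf Ee^{\theta\eta/\sigma}$. Hoeffding [9] showed that, if $\xi_i\le1$, then, for $\theta\ge0$ and $0\le x\le n/\sigma$,
$$
\Psi_n(\theta/\sigma)\le K(\theta),\qquad-\log H_n(x,\sigma)=\sup_{\theta\ge0}\{x\theta-K(\theta)\}.
$$

The range of $\eta/\sigma$ has length at most $2\varepsilon$, so $|K'''|\le2\varepsilon K''$. Also $K(0)=K'(0)=0$ and $K''(0)=1$. Suppose that $x\varepsilon\le1/8$. Then $e^{-4x\varepsilon}\le K''\le e^{4x\varepsilon}$ on $[0,2x]$. So the supremum is attained at a point $\theta_*\in[0,2x]$, and
$$
\theta_*=x(1+O(x\varepsilon)),\qquad-\log H_n(x,\sigma)=\frac{x^2}2(1+O(x\varepsilon)). \tag{16}
$$

*The range $0\le x\le3/2$.* If $\varepsilon\ge1/12$, then (9) follows from (1) as soon as $c_2\ge12$. Let $\varepsilon<1/12$. Then $\mathbf P(S_n\ge x\sigma)\le W(x)+O(\varepsilon)$. This is trivial for $x<1/\sigma$, it follows from (4) for $1/\sigma\le x\le1$, and it follows from (7) for $1\le x\le3/2$. Together with (14) and (16), it gives (9) for a suitable $c_2$.

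*The range $x\ge3/2$.* We claim that there is $c_1>0$ such that
$$
V:=\mathbf P(S_n\ge x\sigma)\le c_0\Theta(x)H_n(x,\sigma),\qquad 3/2\le x\le c_1/\varepsilon. \tag{17}
$$

Assume $V>0$, and apply Lemma 1 with $b_i=1$ and $t=x\sigma$. Since $\xi_i^2\ge X_i(X_i-2)$, the number $m$ in (11) satisfies $t(m-2)\le\sigma^2$. Put $\alpha=m/\sigma$. Then $x\alpha\le1+2x\varepsilon$, and (10) and (11) give
$$
\frac1V\ge1+x\int_0^\infty\exp\{x\theta-\Psi_n(\theta/\sigma)-\alpha\theta\}\,d\theta. \tag{18}
$$

We next show that a large value of $m$ makes $\Psi_n$ small. For $z\le1$ and $\lambda\ge0$,
$$
e^{\lambda z}-1-\lambda z\le\tfrac12\lambda^2z^2e^\lambda-\lambda z^-\delta(\lambda z^-).
$$
If $y=1-z>0$, then $z^-/y\le1$ and $(z^-)^2/y\ge(y-2)^+$. As $\delta$ is convex and increasing with $\delta(0)=0$, this implies $z^-\delta(\lambda z^-)\ge y\,\delta(\lambda(y-2)^+)$. Therefore
$$
\sum_i\mathbf E\,\xi_i^-\delta(\lambda\xi_i^-)\ge\int\delta\big(\lambda(y-2)^+\big)\,\mu(dy)\ge t\,\delta\big(\lambda(m-2)^+\big).
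$$
Since $\psi_i(\lambda)\le\mathbf E(e^{\lambda\xi_i}-1-\lambda\xi_i)$, we conclude that
$$
\Psi_n(\theta/\sigma)\le\frac{\theta^2}2e^{\theta/\sigma}-x\theta\,\delta\big(\theta(\alpha-2/\sigma)^+\big). \tag{19}
$$

Suppose that the claim is false. Then there is a sequence of examples with $x\ge3/2$, $x\varepsilon\to0$ and $V>c_0\Theta(x)H_n(x,\sigma)$. Along a subsequence, $x\to x_*\in[3/2,\infty]$ and $x\alpha\to\rho\in[0,1]$. There are three cases.

1. *$x_*<\infty$.* By (18), (19) and Fatou's lemma, $\liminf1/V\ge J(x_*,\rho/x_*)$. By (16), $\Theta(x)H_n(x,\sigma)\to1-\Phi(x_*)$. This contradicts Lemma 5(ii).

2. *$x_*=\infty$ and $\rho>0$.* Restrict the integral in (18) to $[x,x+1]$ and use (19). This gives $\log(1/V)\ge x^2(\frac12+\delta(\rho)+o(1))$ with $\delta(\rho)>0$. By (16), $-\log(\Theta(x)H_n(x,\sigma))=x^2(\frac12+o(1))$, a contradiction.

3. *$x_*=\infty$ and $\rho=0$.* Uniformly on $[0,2x]$ we have $\alpha\theta\to0$ and
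$$
x\theta-\Psi_n(\theta/\sigma)\ge x\theta-K(\theta)\ge-\log H_n(x,\sigma)-(1+o(1))\frac{(\theta-\theta_*)^2}2 .
$$
By (16) and (18),
$$
\frac1V\ge(1+o(1))\frac{x\sqrt{2\pi}}{H_n(x,\sigma)}=\frac{1+o(1)}{\Theta(x)H_n(x,\sigma)} .
$$
This is impossible, since $c_0>1$.

This proves (17), and hence (9).

*Optimality.* Take example (6) with $x=x_0$ and $n=\lceil\sigma^2\rceil$, and let $\sigma\to\infty$. Then $\varepsilon\to0$ and $\mathbf P(S_n\ge x_0\sigma)\to e^{-x_0^2}$. By (16),
$$
\frac{\mathbf P(S_n\ge x_0\sigma)}{H_n(x_0,\sigma)}\to e^{-x_0^2/2}=c_0\Theta(x_0).
$$
So no smaller constant is possible in (9). ∎
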